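\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rcv}{\widehat{R}_{CV}}
\newcommand{\Rn}{\widetilde{R}_{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newenvironment{pf}{\par\noindent{\bfseries Proof}\par\noindent}{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Lower bounds and optimal exponents for the cross-validation
estimate of weakly stable predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the generalization error can be estimated when
a predictor is stable only with high probability, or only on average.
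Suppose that deleting one observation moves the loss function by more than
$\gamma$, in the uniform distance, with probability at most $\delta$.
Explicit examples force every estimate to err by $\eps$ with probability
of order $e^{-Cn\eps^2}+e^{-C\eps/\gamma}+\min(1,\delta/\eps)$. We prove
that cross-validation attains this bound, up to logarithms and an
arbitrarily small power of $\eps$ in the last term.

In particular, if the uniform distance merely has first moment $\beta$,
every symmetric cross-validation procedure has expected absolute error
$O(n^{-1/2})+\beta^{1-o(1)}$. Earlier bounds give $\sqrt\beta$, and the
exponent one is optimal. This answers a question of Cornec (2010). Our
example also shows that the square root is optimal for the $L_1$ distance,
and that no $L_q$ distance with $q<\infty$ gives the exponent one.
\end{abstract}

\section{Introduction and motivation}

A learning algorithm turns a set $\mathcal D_n$ of $n$ independent
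observations into a predictor. The generalization error $\Rn$ of this
predictor depends on the unknown distribution, and it is usually assessed
by a cross-validation estimate $\Rcv$. The estimate is accurate when the
algorithm is stable, that is, when deleting the test set has little effect
on the loss function. Most algorithms have this property for typical
learning sets only. How much accuracy do the exceptional learning sets
cost?

\bigskip

\noindent When there are no exceptions, the answer is known. Suppose that
one observation never moves the loss function by more than $\gamma$ in the
uniform distance $d_\infty$. After \cite{BE02}, \cite{FV19} and
\cite{BKZ20}, it was shown in \cite{NN26} that the training error, and
hence the leave-one-out estimate, is within $O(\gamma t+\sqrt{t/n})$ of
$\Rn$ with probability $1-e^{-t}$. A matching example is given in
\cite{DEW26}.

Kutin and Niyogi \cite{KN02} allowed stability to fail with probability
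$\delta$, and Cornec \cite{COR10} extended their approach to general
cross-validation procedures. In those of his inequalities that allow small
test sets, $\delta$ is multiplied by a power of $n$ (strong stability), or
$\sqrt\delta$ by an exponential factor (weak stability). In the remark
closing his Section 2, he asks how cross-validation behaves when only the
\emph{first moment} $\beta$ of the distance is bounded. Stability proofs
often give exactly this, for instance for stochastic gradient methods
\cite{HRS16}.

Under a first moment condition, the classical bound on the leave-one-out
error is $O(n^{-1/2}+\sqrt\beta)$ \cite{RW78,DW79,BE02}. It needs only the
$L_1$ distance $d_1$. Later results \cite{AMS19,BBJM20,YL23} use moments
of order two or more. A variable in $[0,1]$ with mean $\beta$ can have
$L_2$ norm $\sqrt\beta$, so they do not improve on the square root. To our
knowledge, no better exponent was available for $d_\infty$.

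\bigskip

\noindent Table \ref{chart} shows the exponents that we establish.

\begin{table}[ht]
\begin{center}\small
\begin{tabular}{lccc}\hline
Effect of one deletion & Earlier bound & Our upper bound & Lower bound\\
\hline\hline
$\Pr(d_\infty>\gamma)\le\delta$ & $\gamma+\sqrt\delta$ &
 $\gamma+\delta^{1-\eta}$ & $\gamma+\delta$\\
$\E\, d_\infty\le\beta$ & $\sqrt\beta$ & $\beta^{1-o(1)}$ & $\beta$\\
$\E\, d_1\le\beta$ & $\sqrt\beta$ & -- & $\sqrt\beta$\\ \hline
\end{tabular}
\end{center}
\caption{Order of the expected absolute error, omitting $n^{-1/2}$. The
lower bounds hold for all estimates. Here $\eta>0$ is arbitrary.}
\label{chart}
\end{table}

\noindent Our \textbf{main result} has two halves. Under the first
assumption of the table, no function of $\mathcal D_n$ can guarantee an
error probability, at accuracy $\eps$, smaller than
\[
c\left(e^{-Cn\eps^2}+e^{-C\eps/\gamma}+\min(1,\delta/\eps)\right).
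\]
Conversely, for every $\eta>0$,
\[
\Pr(|\Rcv-\Rn|\ge\eps)\le 6e^{-cn\eps^2}+6e^{-c_\eta\eps/\gamma}
+C_\eta\,\delta\left(\frac{\ln(e/\delta)}{\eps}\right)^{1+\eta}.
\]
The upper bound holds for every symmetric procedure, when $\gamma$ and
$\delta$ refer to the deletion of its test set. Its last term depends
neither on $n$ nor on the number of splits. Under the second assumption,
\[
\E|\Rcv-\Rn|\le \frac{C}{\sqrt n}+C\beta\, e^{5\sqrt{\ln(e/\beta)}}.
\]

\bigskip

\noindent Most of the work goes into showing that the examples are nearly
extremal. A large error lets us construct a map of the solid cube into
itself that expands volume, and stability makes this map injective on a
large set. To prove the latter from a first moment, we show that a
vector-valued function with small average increments is Lipschitz outside
a small set, with a loss that is subpolynomial in the dimension.

Several ingredients are borrowed. Changing variables by a perturbation of
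the identity is classical for Gaussian measures \cite{RAM74}. Lipschitz
approximation outside a small set is a standard tool in fixed dimension
\cite{AF84}, and \cite{ABT18} has dimension-free versions for Hilbertian
metrics; we need the supremum norm. We use displacement interpolation
\cite{McC97}, matchings of violating pairs as in property testing
\cite{JR13}, and random isolation as in \cite{VV86}. Our example applies a
ramp to many independent features, a device used in \cite{DEW26}. For the
different notion of differential privacy, a term $\delta/\eps$ appears in
\cite{BNS16}.

\bigskip

\noindent Section 2 sets out the notations and the example. Section 3
proves the lower bounds, the upper bound, and their consequences in
expectation. The appendix contains the facts that we need from optimal
transport.

\section{Notations and definitions}

The letters $c,C$ denote positive absolute constants, which may change
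from line to line. We write $a_+=\max(a,0)$ and $a_-=(-a)_+$.

\subsection{Cross-validation}

We keep the notations of \cite{COR10}. The learning set
$\mathcal D_n=(Z_1,\dots,Z_n)$ is i.i.d.\ with law $\PP$ on
$\mathcal Z=\mathcal X\times\mathcal Y$. For a binary vector
$V\in\{0,1\}^n$, let $\psi_V(z)$ be the loss at $z$ of the predictor
trained on $(Z_i:V_i=1)$. Let $\PP_{n,V}$ be the empirical measure of that
subsample. For the whole sample we write $\psi_n$ and $\PP_n$. The
generalization error and the training error are
\[
\Rn=\PP\psi_n,\qquad \widehat R_n=\PP_n\psi_n .
\]

\begin{definition}[Cross-validation estimate]
Given a random training vector $V$ independent of $\mathcal D_n$, with
test vector $1_n-V$, put
\[
\Rcv=\E_V\,\PP_{n,1_n-V}\,\psi_V .
\]
\end{definition}

\subsection{Notions of stability}

For $1\le q<\infty$, let $d_q(\psi,\psi')=(\PP|\psi-\psi'|^q)^{1/q}$. Let
$d_\infty(\psi,\psi')=\sup_z|\psi(z)-\psi'(z)|$. All these quantities are
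assumed measurable.

\begin{definition}[Excess instability]
For $\gamma\ge0$, the excess instability at level $\gamma$ is
\[
\delta_\gamma=\E_{V,\mathcal D_n}\big(d_\infty(\psi_V,\psi_n)-\gamma\big)_+ .
\]
\end{definition}

\noindent Thus $\delta_0$ is the first moment of the uniform distance. For
a loss in $[0,1]$, we have
$\delta_\gamma\le\Pr(d_\infty(\psi_V,\psi_n)>\gamma)$. Hence Cornec's weak
$(\lambda,(\delta_{n,p_n}),d_\infty)$ stability implies
$\delta_\gamma\le\delta_{n,p_n}$ with $\gamma=\lambda(2p_n)^\alpha$. So
does each of his stronger notions.

\begin{example}[Selection of balanced features]\label{ex}
Let $\mathcal X=\{-1,0,1\}^N$ and $\mathcal Y=[0,1]$, with the absolute
loss. Fix $0<\theta\le1/6$. For $\xi\in\{-1,1\}^N$, define $\PP_\xi$ as
follows. The label is $0$, the features are independent, and feature $j$
takes the values $\xi_j,-\xi_j,0$ with probabilities
$2\theta,\theta,1-3\theta$.

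Fix $0<a\le1$ and an integer $m\ge1$. Let $S_j$ be the sum of feature $j$
over the training set. The algorithm predicts
\[
\varphi(x)=\max_{1\le j\le N}\ a\left(1-\frac{|S_j|}{m}\right)_+1_{\{x_j=1\}} .
\]
For a training set of size $n$, put $b=\Pr(S_j=0)$ and
$\bar b=\Pr(|S_j|<m)$. By symmetry, neither depends on $\xi$ or $j$.
\end{example}

\begin{lemma}\label{lem:ex}
In Example \ref{ex}, we have $\bar b\le3\cdot2^{m/2}b$. If $U$ omits one
observation, then $d_\infty(\psi_U,\psi_n)\le a/m$. If also $a=m=1$, then
for all $\xi$ and all $q\in[1,\infty]$,
\[
\Pr(\psi_U\ne\psi_n)\le12\theta Nb,\qquad
\E\, d_q(\psi_U,\psi_n)\le12\theta Nb\,(2\theta)^{1/q}.
\]
\end{lemma}

\begin{pf}
Let $b_l$ be the law of the sum of $l$ copies of a feature with $\xi_j=1$.
Then $b_l(k)=2^{k/2}\sigma^{*l}(k)$, where $\sigma(\pm1)=\sqrt2\,\theta$
and $\sigma(0)=1-3\theta$. Since $\theta\le1/6$, the Fourier transform of
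$\sigma$ is nonnegative. So $\sigma^{*l}$ is largest at $0$, and
$b_l(k)\le2^{k/2}b_l(0)$. Summing over $k<m$ bounds $\bar b$. A deletion
changes each $S_j$ by at most one, which bounds $d_\infty$.

Now let $a=m=1$. Say that feature $j$ switches if the deletion changes
$1_{\{S_j=0\}}$. This has probability
\[
3\theta b_{n-1}(0)+2\theta b_{n-1}(-1)+\theta b_{n-1}(1)
\le6\theta b_{n-1}(0)\le12\theta b,
\]
because $b\ge(1-3\theta)b_{n-1}(0)$. The difference $|\psi_U-\psi_n|$ is
at most the sum of $1_{\{x_j=1\}}$ over the switching features. Each of
these indicators has $L_q$ norm at most $(2\theta)^{1/q}$.
\end{pf}

\section{Results on the accuracy of risk assessment}

\subsection{Hypotheses $\mathcal H$}

The loss takes its values in $[0,1]$. The test set has a fixed size
$np_n\ge1$. The procedure is symmetric, meaning that $\Pr(V_i=0)=p_n$ for
all $i$. This includes leave-one-out, $k$-fold and leave-$\upsilon$-out
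cross-validation. The algorithm may depend on the order of the
observations.

\subsection{Lower bounds}

Call an algorithm together with a finite family of distributions
\emph{$(\eps,p)$-hard} if, for every estimate $\widehat R(\mathcal D_n)$,
some distribution of the family gives
$\Pr(|\widehat R-\Rn|\ge\eps)\ge p$. The estimate may depend on the
algorithm and on the family.

\begin{theorem}[Lower bounds for all estimates]\label{th:lower}
Let $n\ge2$, $0<\eps\le1/12$, $0<\rho\le1/2$ and $\gamma>0$. There is an
$(\eps,p)$-hard problem in each of the following cases. The stability
conditions hold for all distributions of the family and all leave-one-out
training vectors $U$.
\begin{enumerate}
\item $p=\rho/4$, with $\Pr(\psi_U\neq\psi_n)\le48\rho\eps$ and
\[
\E\, d_q(\psi_U,\psi_n)\le192\,\rho\,\eps^{1+1/q}
\quad\text{for all }q\in[1,\infty].
\]
\item $p=2^{-6\eps/\gamma}/34$, with $d_\infty(\psi_U,\psi_n)\le\gamma$
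for every learning set.
\item $p=e^{-10n\eps^2}/4$, with a predictor that ignores the data.
\end{enumerate}
\end{theorem}

\noindent The first case is the one that matters here. For the training
error, a bound like the second is due to \cite{DEW26}. The third is
classical.

\bigskip

\begin{pf}
In Example \ref{ex}, consider the disjoint events
\[
E_j=\{S_j=0,\ |S_i|\ge m\text{ for all }i\ne j\}.
\]
Each has probability $b(1-\bar b)^{N-1}$. Reversing $\xi_j$ multiplies the
likelihood of a learning set by $2^{\pm S_j}$, so it does not change the
likelihood on $E_j$. But on $E_j$ it exchanges the values $a\theta$ and
$2a\theta$ of $\Rn$. Any estimate is at distance at least $a\theta/2$ from
one of them. Averaging over uniform $\xi$, we find a $\xi$ for which
\begin{equation}\label{eq:lower}
\Pr\big(|\widehat R-\Rn|\ge a\theta/2\big)\ge
\tfrac12Nb\,\big(1-(N-1)\bar b\big).
\end{equation}
\begin{enumerate}
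\item Take $a=m=1$ and $\theta=2\eps$, so that $\bar b=b$. If $b\le\rho$,
let $N=\lceil\rho/b\rceil$. Then $\rho\le Nb\le2\rho$ and $(N-1)b\le1/2$,
and the claims follow from (\ref{eq:lower}) and Lemma \ref{lem:ex}.

If $b>\rho$, take $N=1$ and the fixed predictor $1_{\{x_1=1\}}$ instead.
The same argument on $\{S_1=0\}$ gives probability at least $b/2>\rho/4$.

\item Take $\theta=1/6$, $a=12\eps$, $m=\lceil a/\gamma\rceil$ and
$N=\lceil1/(2\bar b)\rceil$. By Lemma \ref{lem:ex}, the stability
condition holds, and the right side of (\ref{eq:lower}) is at least
$b/(8\bar b)\ge2^{-m/2}/24\ge 2^{-6\eps/\gamma}/34$.

\item Let the loss of a fixed predictor be Bernoulli with mean
$1/2\pm\eps$. The two sample laws have Kullback--Leibler divergence
$D\le10n\eps^2$. The two error probabilities of any test add up to at
least $e^{-D}/2$ \cite{BH79}.
\end{enumerate}
\end{pf}

\noindent By the choice of $\rho$, the first case gives error probability
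$c\min(1,\delta/\eps)$ under the condition
$\Pr(\psi_U\ne\psi_n)\le\delta$. It gives $c\min(1,\beta/\eps^{1+1/q})$
under the condition $\E\,d_q\le\beta$.

\subsection{Weak stability}

We now show that, for the uniform distance, no algorithm is much worse
than these examples.

\begin{theorem}[Upper bound]\label{th:upper}
Assume $\mathcal H$. Let $\gamma\ge0$, $0<\eps\le1$, and let $J\ge1$ be an
integer. For
\[
0<t\le\frac1{1200}\min\left(n\eps^2,\frac{\eps}{5^J\gamma}\right),
\]
with the convention $\eps/0=\infty$, we have
\[
\Pr(|\Rcv-\Rn|\ge\eps)\le
6e^{-t}+C\,6^J\left(\frac t\eps\right)^{1+3/J}\delta_\gamma .
\]
\end{theorem}

\noindent We first prove four lemmas about an arbitrary map
$f:\{-1,1\}^n\to[-1,1]^n$. From now on, $\|\cdot\|$ is the supremum norm.
Let $x$ be uniform on $\{-1,1\}^n$, and let $x^i$ be $x$ with its $i$-th
sign reversed. Given $\gamma\ge0$, put
\[
G(x)=\frac1n\sum_{j=1}^nx_jf_j(x),\qquad
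\delta(f)=\frac1n\sum_{i=1}^n\E\big(\|f(x)-f(x^i)\|-\gamma\big)_+ .
\]

Let $\vol$ be the uniform probability on $[-1,1]^n$. Extend $f$ and $G$ to
be constant on each open orthant. Cut $[-1,1]^n$ into open cubes of side
$h=1/(4n)$, called \emph{cells}. The distance between two cells is the
distance between their centres. The \emph{weight} $|\mathcal M|$ of a
finite family $\mathcal M$, of cells or of pairs of cells, is its
cardinality times the volume of one cell.

A cell is \emph{regular} if its points $u$ satisfy
\begin{equation}\label{eq:reg}
\#\{j:|u_j|<r\}\le2nr\qquad\text{for all }r\in\{h,2h,3h,\dots\}.
\end{equation}
Let $\mathcal V$ be the set of regular cells. Under $\vol$, regularity is
independent of the signs of $u$. As $r$ decreases from $1$, the ratio
$\#\{j:|u_j|<r\}/(nr)$ is a nonnegative martingale with mean one. Doob's
inequality therefore gives $|\mathcal V|\ge1/2$. Finally, put
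$s_n=\log_2(32n)$.

\begin{lemma}[Real functions have few steep pairs]\label{lem:scalar}
Let $\mathcal U\subset\mathcal V$, $K\ge0$ and $\Gamma>0$. Suppose that
$g:\mathcal U\to\mathbb R$ satisfies
\[
|g(u)-g(v)|\le K\|u-v\|+\|f(u)-f(v)\|\qquad(u,v\in\mathcal U).
\]
Then every family of disjoint pairs $\{u,v\}\subset\mathcal U$ with
\[
|g(u)-g(v)|>(2K+4n\gamma+\Gamma)\|u-v\|
\]
has weight at most $s_n\,n\delta(f)/\Gamma$.
\end{lemma}

\begin{pf}
Group the pairs according to the value $r\in\{h,2h,4h,\dots\}$ for which
$r/2<\|u-v\|\le r$. There are at most $s_n$ groups. Fix a nonempty one, of
weight $w$. It suffices to prove $w\le n\delta(f)/\Gamma$.

\begin{enumerate}
\item \textbf{Rematching.} From each pair, put the cell with the larger
value of $g$ into a set $X$, and the other cell into a set $Y$.
Translating the cells carries $X$ onto $Y$ and moves no point by more than
$r$. Lemma \ref{lem:transport} of the appendix gives a measure $\pi$ on
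$X\times Y$ with three properties:
\begin{itemize}
\item its marginals are $\vol|_X$ and $\vol|_Y$;
\item $\|u-v\|\le r$ for $\pi$-almost every $(u,v)$;
\item for each $s\in[0,1]$, the image of $\pi$ under
$(u,v)\mapsto(1-s)u+sv$ is at most $\vol$.
\end{itemize}
Since $r$ is a multiple of $h$, the cells containing $u$ and $v$ are also
within distance $r$. Regard $g$ as constant on cells. The difference
$\int_Xg\,d\vol-\int_Yg\,d\vol$ does not depend on the matching, so
\begin{equation}\label{eq:rematch}
w(2K+4n\gamma+\Gamma)\frac r2\le wKr+\int\|f(u)-f(v)\|\,d\pi .
\end{equation}

\item \textbf{Few segments cross a given face.} Let $\Sigma$ be a compact
subset of a coordinate hyperplane, and $\Sigma_\eta$ its
$\eta$-neighbourhood. Suppose that the segment $s\mapsto(1-s)u+sv$ meets
$\Sigma$ at some $s\in(0,1)$. For small $\eta$, it then spends time at
least $2\eta/r$ in $\Sigma_\eta$. By Fatou's lemma and the third property
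of $\pi$, such segments have total mass at most
\[
\liminf_{\eta\to0}\frac r{2\eta}\vol(\Sigma_\eta)
\le r\,2^{-n}\operatorname{area}(\Sigma).
\]
In particular, almost no segment meets two coordinate hyperplanes at the
same point. The face between two adjacent orthants has area one, so it is
crossed by mass at most $r2^{-n}$.

\item \textbf{Conclusion.} For almost every segment, the orthants that it
visits form a path in $\{-1,1\}^n$. Coordinate $j$ changes sign only if
$|u_j|<r$, so by (\ref{eq:reg}) the path has at most $2nr$ edges. Bound
the increment of $f$ on each edge by $\gamma$ plus its excess over
$\gamma$. The excesses of all the edges of the cube add up to
$2^{n-1}n\delta(f)$. Hence
\[
\int\|f(u)-f(v)\|\,d\pi\le2nr\gamma w+\frac{r}{2}\,n\delta(f).
\]
Substituting in (\ref{eq:rematch}) gives $w\Gamma\le n\delta(f)$.
\end{enumerate}
\end{pf}

\noindent A union bound over the coordinates of $f$ would lose a factor
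$n$. We avoid it as follows. If only a few coordinates misbehave at each
cell, one real function can detect misbehaviour in many coordinates at
once.

\begin{lemma}[Lipschitz approximation]\label{lem:lip}
For every integer $J\ge1$ and every $\Gamma>0$, there is a set
$\mathcal U\subset\mathcal V$ on which $f$ is
$5^J(2n\gamma+\Gamma/2)$-Lipschitz, such that
\[
|\mathcal V\setminus\mathcal U|\le
32\,J\,n^{1/J}s_n\,\frac{n\delta(f)}{\Gamma}.
\]
\end{lemma}

\begin{pf}
Call $\mathcal U\subset\mathcal V$ \emph{$(m,K)$-good} if there are
$K$-Lipschitz functions $\tilde f_1,\dots,\tilde f_n$ on $\mathcal U$ such
that, at each cell of $\mathcal U$, the vector $e=f-\tilde f$ has at most
$m$ nonzero coordinates. The set $\mathcal V$ is $(n,0)$-good.

Suppose that $\mathcal U$ is $(m,K)$-good for an integer $m\ge1$. Put
\[
m'=\lceil m\,n^{-1/J}\rceil\le m,\qquad \Lambda=2K+4n\gamma+\Gamma .
\]

\begin{enumerate}
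\item \textbf{Reducing $m$.} A \emph{steep pair of colour $j$} is a pair
$\{u,v\}\subset\mathcal U$, labelled by $j$, with
$|e_j(u)-e_j(v)|>2\Lambda\|u-v\|$. Choose a family $\mathcal M$ of
coloured steep pairs that is maximal under two constraints: each cell lies
in at most $m'$ members, and in at most one member of each colour. Obtain
$\mathcal U'$ from $\mathcal U$ by removing the cells that lie in exactly
$m'$ members.

Fix $j$, and consider the cells of $\mathcal U'$ that lie in no member of
colour $j$. By maximality, they contain no steep pair of colour $j$. So
$f_j$ is $(K+2\Lambda)$-Lipschitz on them. A real Lipschitz function
extends to any larger metric space with the same constant. Therefore
$\mathcal U'$ is $(m'-1,K+2\Lambda)$-good.

\item \textbf{Few cells are removed.} Let $I$ contain each index of
$\{1,\dots,n\}$ independently with probability $1/(8m)$. Define
\[
g=\tfrac12\Big(\max_{j\in I}(e_j)_+-\max_{j\in I}(e_j)_-\Big),
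\]
where an empty maximum is zero. Then $|g(u)-g(v)|\le\|e(u)-e(v)\|$, so $g$
satisfies the hypothesis of Lemma \ref{lem:scalar}.

For a member $\{u,v\}$ of $\mathcal M$ with colour $j$, list the indices
at which $e(u)$ or $e(v)$ is nonzero, and the colours of all members
containing $u$ or $v$. The list has at most $4m$ entries and includes $j$.
Keep the member if $I$ meets this list in $j$ and in no other index. This
has probability at least $\frac1{8m}(1-\frac{4m}{8m})=\frac1{16m}$.

Two members that share a cell have different colours, so they are not both
kept. On a kept member of colour $j$, we have $g=e_j/2$ at both cells, and
thus $|g(u)-g(v)|>\Lambda\|u-v\|$. Apply Lemma \ref{lem:scalar} to the
kept members and average over $I$. This gives
$|\mathcal M|\le16m\,s_n\,n\delta(f)/\Gamma$, and so
\[
|\mathcal U\setminus\mathcal U'|\le\frac{2|\mathcal M|}{m'}
\le32\,n^{1/J}s_n\,\frac{n\delta(f)}{\Gamma}.
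\]

\item \textbf{Iteration.} Since $m'-1<m\,n^{-1/J}$, we reach $m=0$ after
at most $J$ rounds. Each round replaces $K$ by $5K+8n\gamma+2\Gamma$.
Starting from $K=0$, the final value is at most
$5^J(2n\gamma+\Gamma/2)$.
\end{enumerate}
\end{pf}

\begin{lemma}[Volume argument]\label{lem:volume}
Let $0<\eps\le1$ and
$0<t\le\min\big(n\eps^2/8,\ \eps/(24\cdot5^J\gamma)\big)$. Then
\[
\Pr(|G|\ge\eps)\le4e^{-t}+384\,J\,5^Jn^{1/J}s_n\,\frac{t\,\delta(f)}{\eps}.
\]
\end{lemma}

\begin{pf}
Put $\tau=2t/(n\eps)$, so that $\tau\le\eps/4\le1/4$. Apply Lemma
\ref{lem:lip} with $\Gamma=1/(3\cdot5^J\tau)$. The resulting Lipschitz
constant $K$ satisfies $\tau K\le1/3$. Let $\Omega$ be the union of the
cells of $\mathcal U$, and define
\[
T(u)_j=u_j-\tau(1-|u_j|)f_j(u),\qquad j=1,\dots,n .
\]
This map sends $\Omega$ into $[-1,1]^n$.

We claim that $T$ is injective on $\Omega$. By (\ref{eq:reg}) with $r=h$,
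every coordinate of a point of $\Omega$ has absolute value at least $h$.
Points $u,v\in\Omega$ in different orthants are thus at least $2h$ apart,
and their cells are at distance at most $\|u-v\|+h\le\frac32\|u-v\|$.
Within one orthant, $f$ is constant. In both cases
$\|f(u)-f(v)\|\le\frac32K\|u-v\|$. It follows that
\[
\|T(u)-T(v)\|\ge\Big(1-\tau-\tfrac32\tau K\Big)\|u-v\|\ge\tfrac14\|u-v\| .
\]

On the orthant with signs $x$, the map $T$ is affine with determinant
\[
\prod_{j=1}^n\big(1+\tau x_jf_j(x)\big)\ge\exp\big(n\tau G(x)-n\tau^2\big).
\]
This is at least $e^t$ when $G(x)\ge\eps$. The image of $T$ has volume at
most one, so injectivity gives $\vol(\Omega\cap\{G\ge\eps\})\le e^{-t}$.
The same argument applies to $-f$, with the same $\Omega$. Since
regularity is independent of the signs,
\[
\tfrac12\Pr(|G|\ge\eps)\le|\mathcal V|\Pr(|G|\ge\eps)
\le2e^{-t}+|\mathcal V\setminus\mathcal U| .
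\]
It remains to substitute $n/\Gamma=6\cdot5^Jt/\eps$ in Lemma
\ref{lem:lip}.
\end{pf}

\begin{lemma}[Removing the dimension]\label{lem:blocks}
Let $0<\eps\le1$ and
$1\le t\le\min\big(n\eps^2/64,\ \eps/(96\cdot5^J\gamma)\big)$. Then
\[
\Pr(|G|\ge\eps)\le4e^{-t}+C\,6^J(t/\eps)^{1+3/J}\delta(f).
\]
\end{lemma}

\begin{pf}
Let $N=\lceil64t/\eps^2\rceil\le n$. Partition $\{1,\dots,n\}$ into blocks
$B$ whose sizes $n_B$ lie in $[N,2N)$. Then $G=\sum_B(n_B/n)G_B$, where
$G_B=n_B^{-1}\sum_{j\in B}x_jf_j(x)$.

Put $s_0=\eps/2$. For $s\in[s_0,1]$, put
\[
t(s)=t\big(1+2\ln(s/s_0)\big)\le2ts/s_0 .
\]
The pair $(s,t(s))$ satisfies the conditions of Lemma \ref{lem:volume} in
dimension $n_B$. Apply that lemma to $(f_j)_{j\in B}$, with the signs
outside $B$ held fixed. The values of $\delta(\cdot)$ for these restricted
maps, averaged over the fixed signs and over $B$ with weights $n_B/n$,
give at most $\delta(f)$. By convexity,
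\begin{align*}
s_0\Pr(|G|\ge\eps)&\le\E(|G|-s_0)_+
\le\sum_B\frac{n_B}n\int_{s_0}^1\Pr(|G_B|\ge s)\,ds\\
&\le4\int_{s_0}^1e^{-t(s)}ds
+384\,J5^J(2N)^{1/J}\log_2(64N)\,\delta(f)\int_{s_0}^1\frac{t(s)}s\,ds .
\end{align*}
The first integral is at most $s_0e^{-t}$, because $t\ge1$. The second is
at most $t(1+\ln(1/s_0))^2$. Write $y=t/\eps\ge1$. Then $N\le65y^2$, and
the logarithmic factors have product at most
$C(1+\ln y)^3\le CJ^3y^{1/J}$. Divide by $s_0$ and use $J^45^J\le C6^J$.
\end{pf}

\noindent{\bfseries Proof of Theorem \ref{th:upper}}

\noindent For $t<1$ the bound exceeds one. So assume $t\ge1$, which
implies $\gamma\le\eps/6$. Write $\Delta_V=d_\infty(\psi_V,\psi_n)$. Let
$\PP_n'$ be the empirical measure of an independent sample of size $n$. We
pass from $\Rcv$ to $\Rn$ through $\widehat R_n$ and $\PP_n'\psi_n$.

\begin{enumerate}
\item \textbf{$\Rcv$ is close to $\widehat R_n$.} Symmetry of the
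procedure gives $\widehat R_n=\E_V\PP_{n,1_n-V}\psi_n$. Thus
$|\Rcv-\widehat R_n|\le\gamma+\E_V(\Delta_V-\gamma)_+$. By Markov's
inequality,
\[
\Pr(|\Rcv-\widehat R_n|\ge\eps/3)\le6\delta_\gamma/\eps .
\]

\item \textbf{$\widehat R_n$ is close to $\PP_n'\psi_n$.} Draw $2n$
independent observations $Z_j^{+},Z_j^{-}$, and independent uniform signs
$x$. Take $(Z_j^{x_j})_j$ as the learning set and $(Z_j^{-x_j})_j$ as the
second sample. Write $\psi_n^x$ and $\Delta_V^x$ for the corresponding
quantities. Conditionally on the $2n$ observations, define
\[
f_j(x)=\psi_n^x(Z_j^+)-\psi_n^x(Z_j^-)\in[-1,1].
\]
Then $G(x)=\widehat R_n-\PP_n'\psi_n$.

If $V_i=0$, the signs $x$ and $x^i$ give the same $\psi_V$. Hence
$\|f(x)-f(x^i)\|\le2(\Delta_V^x+\Delta_V^{x^i})$ for every such $V$.
Define $\delta(f)$ at level $4\gamma$. By $\mathcal H$,
\[
\E\,\delta(f)\le\frac4n\sum_{i=1}^n
\E\big[(\Delta_V-\gamma)_+\,\big|\,V_i=0\big]=4\delta_\gamma .
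\]
Lemma \ref{lem:blocks} applies with $\eps/3$ and $4\gamma$, since
$9\cdot64\le1200$ and $12\cdot96\le1200$. Its bound is affine in
$\delta(f)$, so
\[
\Pr(|\widehat R_n-\PP_n'\psi_n|\ge\eps/3)
\le4e^{-t}+C6^J(t/\eps)^{1+3/J}\delta_\gamma .
\]

\item \textbf{$\PP_n'\psi_n$ is close to $\Rn$.} Hoeffding's inequality,
conditionally on the learning set, gives
\[
\Pr(|\PP_n'\psi_n-\Rn|\ge\eps/3)\le2e^{-2n\eps^2/9}\le2e^{-t}.
\]
\end{enumerate}
The sum of the three bounds proves the theorem.\hfill$\Box$

\begin{corollary}[Weak stability]\label{cor:weak}
Assume $\mathcal H$ and $\delta_\gamma\le\delta$, with $0<\delta\le1$. Put
$\ell=\ln(e/\delta)$. For all $0<\eps\le1$ and all integers $J\ge1$,
\[
\Pr(|\Rcv-\Rn|\ge\eps)\le6e^{-n\eps^2/1200}+6e^{-\eps/(1200\cdot5^J\gamma)}
+C\,6^J\Big(\frac\ell\eps\Big)^{1+3/J}\delta .
\]
\end{corollary}

\begin{pf}
In Theorem \ref{th:upper}, take the smaller of $\ell$ and the largest
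admissible $t$. The last term absorbs $6e^{-\ell}\le6\delta$.
\end{pf}

\begin{remark}
Steps 2 and 3 give the same bound for the training error. There one may
replace $\delta_\gamma$ by
$\frac1n\sum_i\E(d_\infty(\psi_n,\psi_n^{(i)})-\gamma)_+$, where
$\psi_n^{(i)}$ is trained with $Z_i$ resampled. When this quantity
vanishes, we recover the known rate $\gamma t+\sqrt{t/n}$ of \cite{NN26}.
Randomized algorithms are also covered, provided that all fits share one
seed: condition on the seed and average.
\end{remark}

\subsection{Consequences for the $L_1$ norm}

\begin{theorem}[First moment stability]\label{th:L1}
Assume $\mathcal H$, and let $0<\beta\le1/2$. If
$\E\,d_\infty(\psi_V,\psi_n)\le\beta$, then
\[
\E|\Rcv-\Rn|\le\frac C{\sqrt n}+C\beta\,e^{5\sqrt{\ln(e/\beta)}} .
\]
Conversely, let $n\ge2$ and $q\in[1,\infty]$. There are an algorithm and a
finite family of distributions, with $\E\,d_q(\psi_U,\psi_n)\le\beta$ for
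all leave-one-out vectors $U$, such that every estimate $\widehat R$
satisfies
\[
\E|\widehat R-\Rn|\ge c\left(\frac1{\sqrt n}+\beta^{q/(q+1)}\right)
\]
for some distribution of the family. For $q=\infty$, the exponent is one.
\end{theorem}

\begin{pf}
Integrate Corollary \ref{cor:weak} over $\eps\in[\delta,1]$, using
$\ell^{1+3/J}\le\ell^4$ and
$\int_\delta^1\eps^{-1-3/J}d\eps\le\ell\,\delta^{-3/J}$. This gives
\begin{equation}\label{eq:L1}
\E|\Rcv-\Rn|\le C\big(n^{-1/2}+5^J\gamma+6^J\ell^5\delta^{1-3/J}\big).
\end{equation}
Take $\gamma=0$, $\delta=\beta$ and $J=\lceil\sqrt\ell\,\rceil$. Since
$3+\ln6<5$, the last term is at most $C\beta e^{5\sqrt\ell}$.

For the converse, use the first case of Theorem \ref{th:lower} with
$\rho=1/2$ and $\eps=(\beta/96)^{q/(q+1)}\le1/12$, or the third case with
$\eps=1/(12\sqrt n)$. Keep the one that gives the larger bound.
\end{pf}

\noindent With $J$ fixed and large, (\ref{eq:L1}) gives the upper bound in
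the first row of Table \ref{chart}. For $\gamma,\delta\le1$, the lower
bound in that row follows from Theorem \ref{th:lower}: take $\rho=1/2$ and
$\eps=\delta/24$ in the first case, and $\eps=\gamma/12$ in the second.

\bigskip

\noindent To summarize:
\begin{itemize}
\item Under weak stability for $d_\infty$, the factors of $n$ that
multiply $\delta$ in \cite{COR10} can be removed, and so can the number of
splits. A factor $1/\eps$ cannot be removed.

\item Under a first moment condition for $d_\infty$, leave-one-out has
accuracy $n^{-1/2}$ as soon as $\beta\le n^{-1/2-\eta}$. No estimate can
guarantee this accuracy if $\beta\sqrt n\to\infty$.

\item For $d_1$, the classical rate $n^{-1/2}+\sqrt\beta$ is optimal among
all estimates. The corresponding threshold for $\beta$ is $1/n$.

\item Two questions remain open. We do not know whether the factor
$e^{5\sqrt{\ln(e/\beta)}}$ can be replaced by a constant. We have also not
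proved an upper bound with the exponent $q/(q+1)$ for $1<q<\infty$.
\end{itemize}

\section{Appendices}

\subsection{Transport with bounded density}

We use two standard results, in which $\nabla$ denotes the approximate
differential.

\begin{theorem}[{\cite[Theorems 6.1.4, 6.2.4 and 6.2.7]{AGS08}}]\label{th:ot}
Let $H:\mathbb R^n\to[0,\infty)$ be of class $C^2$ with positive definite
Hessian. Let $\mu,\nu$ be absolutely continuous, compactly supported
measures of the same finite positive mass. Exactly one coupling of $\mu$
and $\nu$ minimizes $\int H(v-u)\,d\pi$. It is induced by a map $T$, and
is concentrated on a set that is cyclically monotone for this cost. At
$\mu$-almost every point, $\nabla T$ exists and is diagonalizable with
nonnegative eigenvalues.
\end{theorem}

\begin{theorem}[{\cite[Lemma 5.5.3]{AGS08}}]\label{th:jac}
Let $\mu$ have density $\rho$. Let $T$ be injective and approximately
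differentiable on a set of full $\mu$-measure. The image of $\mu$ is
absolutely continuous if and only if $\det\nabla T\neq0$ $\mu$-almost
everywhere. In that case its density at $T(u)$ is
$\rho(u)/|\det\nabla T(u)|$.
\end{theorem}

\noindent The next lemma is McCann's interpolation argument \cite{McC97},
applied to the supremum norm.

\begin{lemma}\label{lem:transport}
Let $X,Y\subset[-1,1]^n$ be Borel sets of equal positive volume. Suppose
that $\vol|_X$ and $\vol|_Y$ have a coupling under which $\|u-v\|\le r$.
Then they have such a coupling $\pi$ whose image under
$(u,v)\mapsto(1-s)u+sv$ is at most $\vol$, for every $s\in[0,1]$.
\end{lemma}

\begin{pf}
Apply Theorem \ref{th:ot} with $H(\zeta)=\sum_j\cosh(M\zeta_j)$. Let
$\pi_M$ be the optimal coupling and $T$ its map. Exchanging the roles of
$X$ and $Y$ shows that $T$ is injective outside a null set. Both densities
equal $2^{-n}$, so Theorem \ref{th:jac} gives $\det\nabla T=1$ almost
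everywhere on $X$.

Fix $s\in(0,1)$ and put $T_s(u)=(1-s)u+sT(u)$. Suppose that
$T_s(u)=T_s(u')$, and write $\zeta=T(u)-u$ and $\zeta'=T(u')-u'$.
Exchanging the two targets produces the displacements
$s\zeta+(1-s)\zeta'$ and $(1-s)\zeta+s\zeta'$. By strict convexity, this
lowers the cost unless $\zeta=\zeta'$, in which case $u=u'$. Cyclical
monotonicity thus makes $T_s$ injective outside a null set.

If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\nabla T$, then
\[
\det\nabla T_s=\prod_j(1-s+s\lambda_j)\ge\prod_j\lambda_j^s=1 .
\]
By Theorem \ref{th:jac} and the convexity of the cube, the image of
$\vol|_X$ under $T_s$ is at most $\vol$.

Finally, comparison with the given coupling shows that, for $r'>r$,
\[
\pi_M(\|u-v\|>r')\le\frac{n\cosh(Mr)}{\cosh(Mr')}\longrightarrow0
\qquad(M\to\infty).
\]
Let $\pi$ be a weak limit point of $(\pi_M)$. It is carried by
$\{\|u-v\|\le r\}$. The marginals and the bounds on the images pass to the
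limit.
\end{pf}

\end{document}
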